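# Two Outputs Are Enough: Identifying Any Number of Independent, Additive, Nonlinear Inputs under Explicit Shape Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves a uniqueness theorem for additive data-generating processes with two or more outputs and any finite number of independent inputs. Each nonlinear input is assumed to have an interval as its support. Its response functions must be bounded and analytic, oscillate finitely often, be monotone on a designated set of outputs, and satisfy an explicit non-repetition condition. Logistic and normal-ogive responses are covered.

Among such processes, the distribution of the outputs determines the number of nonlinear inputs and, up to translation, the distribution of each one's contribution. There is no exceptional set of parameters, and the input distributions are otherwise arbitrary. The outputs may also contain independent errors and linear inputs with completely unknown distributions. Counterexamples show that none of boundedness, interval support and non-repetition can be dropped. When all contributions are bounded and the process lies in a known countable union of compact families, the number of inputs can be estimated consistently.

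## 1 Introduction

An author claims that a pair of indicators measures one concept. A skeptic replies that five concepts may be at work, that none of them need act linearly, and that both indicators contain errors of unknown form. Could any amount of data settle the dispute?

Goodrich (2009) argues that many disagreements about reliability, measurement error and omitted variables come down to this question. He poses it for the model

$$x_j=\sum_{k=1}^{r}f_{kj}(\eta_k)+\epsilon_j,\qquad j=1,\dots,n,$$

and asks for $r$, the error variances and the nature of the inputs. His rank-minimization procedure, like the theorem of Thurstone (1935) behind it, treats linear responses. Its uniqueness guarantee holds for almost all parameters, provided that $r$ is below the Ledermann (1937) bound $\frac12(2n+1-\sqrt{8n+1})$. For two outputs, that bound is less than one.

We answer the question for a nonparametric class of nonlinear processes with independent inputs. Each nonlinear input must fill out an interval. Its responses must be bounded, analytic, finitely oscillating and monotone on designated outputs, and their pattern of marginal effects must not repeat itself. Within this class, two outputs determine the number of nonlinear inputs and the distribution of what each contributes, however large the number is.

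The conditions can be checked one input at a time. Nothing is assumed about how the responses to different inputs compare, so they may even be identical. Any linear factor model with independent or jointly normal factors may be added to the outputs. The familiar indeterminacies of factor analysis then remain confined to that linear part.

Section 2 reviews earlier work, and Section 3 states the model and the theorem. Section 4 develops the argument and an estimator, and Section 5 gives examples and counterexamples. The proofs are collected in the Technical Appendix.

## 2 Hasn't Someone Counted Them Already?

For linear responses, someone has. Bekker and ten Berge (1997) prove generic uniqueness from covariances below the Ledermann bound. Kagan, Linnik and Rao (1973, chapter 10) show that the whole distribution reveals any number of independent non-normal inputs with non-proportional loadings; see also Eriksson and Koivunen (2004). Wang and Seigal (2024) settle the case in which one input is normal. The theorem of Kagan, Linnik and Rao needs neither a bound on $r$ nor a genericity assumption, and ours is a nonlinear counterpart.

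Nonlinear factor models go back at least to McDonald (1967). Independence alone cannot identify them (Hyvärinen and Pajunen 1999), and the positive results closest to ours take one of two routes.

The first route is to have many outputs. Lachapelle et al. (2023) identify additive models, even with dependent inputs, but assume that there is no noise and, for scalar inputs, that $n\ge 2r$. Bodelet et al. (2020) treat noisy additive models with fewer inputs than outputs. Kim and Zhou (2026) count nonlinear factors under structural assumptions on which outputs each factor affects.

The second route is to separate a single signal from noise. Schennach and Hu (2013) identify a model with one nonlinear input and two outputs, apart from an exceptional family. They allow unbounded responses, which we do not. Gassiat, Le Corff and Lehéricy (2022) recover the distribution of a light-tailed signal, subject to a dependence condition, under unknown independent errors. That result does not say how many nonlinear inputs were added together to form the signal. We know of no earlier theorem that does so with more inputs than outputs, unknown errors, and no genericity assumption.

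Several of our tools are borrowed. Studying factorizations through the faces of a convex hull follows Ostrowski (1975) for polynomials and Ritt (1927) for exponential sums. Forming quotients under convolution follows Mikusiński (1959). Removing linear terms by finite differences is the method of Kagan, Linnik and Rao. Our estimator combines the contrast of Gassiat, Le Corff and Lehéricy with a selection rule in the style of Dembo and Peres (1994).

## 3 General Population Model

We separate the $r=r_0+r_1$ inputs into $r_1$ *curved* inputs and $r_0$ *linear* inputs:

$$x=\sum_{k=1}^{r_1}f_k(\eta_k)+\sum_{i=1}^{r_0}\lambda_i\zeta_i+\epsilon\ \in\mathbb R^n. \tag{1}$$

All the scalar variables $\eta_k,\zeta_i,\epsilon_j$ are independent. The loadings $\lambda_i$ and the distributions of $\zeta_i$ and $\epsilon_j$ are unrestricted, and no moments are required.

Fix a nonempty set of outputs, called *anchors*. It may consist of one output or of all of them. Each curved input $(f,\eta)$ must satisfy four assumptions.

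**A1 (Interval support).** The support of $\eta$ is a non-degenerate, possibly unbounded, interval $I$.

**A2 (Regularity).** The function $f:I\to\mathbb R^n$ is bounded, continuous, and real-analytic in the interior of $I$. For every vector $u$, the function $u\cdot f'$ vanishes identically or has finitely many zeros there.

**A3 (Anchoring).** The anchor coordinates of $f$ are monotone. At each interior point of $I$, at least one of them has a nonzero derivative.

**A4 (Non-repetition).** There is no increasing bijection $\varphi$ between two disjoint nonempty open subintervals of $I$ such that $f'(\varphi(s))$ is parallel to $f'(s)$ for all $s$.

Assumption A4 says that the relative marginal effects never travel over the same path twice in the same direction. It excludes straight lines, which belong to the second sum in (1). It holds if the ratio of two nonvanishing marginal effects is strictly monotone, or strictly monotone on each side of a single turning point. It also holds if only countably many pairs of points have parallel derivatives, which is a weak requirement when $n\ge3$.

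**Theorem 1.** *Let $n\ge2$. Suppose that two models of the form (1) give $x$ the same distribution, and that the curved inputs of both satisfy A1–A4 with the same anchors. Then they have the same number of curved inputs. After relabeling, each $f_k(\eta_k)$ has the same distribution in both models up to translation, and so does the remainder $\sum_i\lambda_i\zeta_i+\epsilon$.*

The inputs may have atoms or singular distributions. If their distributions are continuous, they can be normalized to be standard normal. Theorem 1 then determines each $f_k$ up to an additive constant and the sign of its argument.

The classical linear theory can now be applied to the remainder.

**Corollary 2.** *Suppose in addition that, within each model, every $\lambda_i$ has at least two nonzero entries and no two are proportional.*

*(a) If no $\zeta_i$ is normal or constant, the models have the same total number $r$ of inputs.*

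*(b) If every $\zeta_i$ is bounded and non-constant, then the distributions of all $r$ contributions and all $n$ errors also agree, up to relabeling of the inputs and translation.*

## 4 Unique Factorization of the Signal

We call the closure of $f(I)$ an *admissible curve* if A2–A4 hold. A *curved law* is a probability measure whose support is an admissible curve. Thus each $f_k(\eta_k)$ has a curved law, and the task is to recover the factors of a convolution of such laws.

### 4.1 Removing the Linear Part

Write $[\mu]$ for the class of translates of a curved law $\mu$, and let $M_\mu(t)=\int e^{t\cdot x}\,d\mu$. Consider finite formal sums $D=\sum_k n_k[\mu_k]$ with integer coefficients. We call $D$ a *relation* if, for some vector $z$,

$$\prod_k M_{\mu_k}(t)^{n_k}=e^{z\cdot t}\qquad\text{for all }t\in\mathbb R^n.$$

The *tilt* $T_w\mu$ is the probability measure proportional to $e^{w\cdot x}\mu$. It is a curved law on the same curve, and $T_w$ acts on formal sums term by term. A curve is *level* for $w$ if $w\cdot x$ is constant on it.

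**Lemma 3.** *(a) If $D$ is a relation, so is $(1-T_w)D$. On formal sums of laws supported on translates of one curve, $1-T_w$ is zero if that curve is level for $w$, and is injective otherwise.*

*(b) Let $\mu_k$ and $\widetilde\mu_l$ be the curved laws of the two models in Theorem 1, and let $D=\sum[\mu_k]-\sum[\widetilde\mu_l]$. There are vectors $w_1,\dots,w_d$, for which none of these curves is level, such that $(1-T_{w_1})\cdots(1-T_{w_d})D$ is a relation.*

It therefore suffices to show that there are no nonzero relations.

### 4.2 Preliminary Algebraic Results

In this subsection, measures are real, signed and compactly supported, and the dimension is arbitrary. The Titchmarsh–Lions theorem (Hörmander 1983, Theorem 4.3.3) says that, for nonzero measures,

$$\operatorname{conv}\operatorname{supp}(\sigma*\tau)=\operatorname{conv}\operatorname{supp}\sigma+\operatorname{conv}\operatorname{supp}\tau. \tag{2}$$

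Fix $u\ne0$. The *$u$-face* of $\sigma$ is the set of points of its support that maximize $u\cdot x$.

Take the measures supported in $\{u\cdot x<0\}\cup\{0\}$, and identify two of them if they agree near $0$. The resulting *germs* form a ring $R_u$ under convolution. By (2), it is an integral domain. Its field of fractions $F_u$ contains $\mathbb R$. A germ is *positive* if it is nonzero and represented by a positive measure.

Let $R_u[\mathbb R^n]$ be the ring of finite sums $\sum\alpha_xX^x$, where $X^xX^y=X^{x+y}$. It is also an integral domain, because the exponents can be ordered lexicographically. If $\sigma\neq0$ has a finite $u$-face, its *initial form* is

$$\operatorname{in}_u\sigma=\sum_{x\text{ in the face}}\sigma_xX^x,$$

where $\sigma_x$ is the germ of $\sigma$ at $x$, moved to the origin. The parts of two measures that lie below their faces contribute only below the face of their convolution. Hence $\operatorname{in}_u(\sigma*\tau)=\operatorname{in}_u\sigma\cdot\operatorname{in}_u\tau$ when both faces are finite.

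The next lemma assumes nothing about the face of the cofactor.

**Lemma 4.** *If $\sigma$ and $\sigma*\tau$ are nonzero and have finite $u$-faces, then $\operatorname{in}_u\sigma$ divides $\operatorname{in}_u(\sigma*\tau)$ in $F_u[\mathbb R^n]$.*

A face with two points gives a binomial, and a positive binomial cannot be assembled from shorter ones.

**Lemma 5.** *Let $\alpha,\beta$ be positive germs and let $\omega\ne0$. Suppose that $\alpha+\beta X^\omega$ divides, in $F_u[\mathbb R^n]$, a product of nonzero monomials and binomials $\alpha_l+\beta_lX^{m_l\omega}$ with $\alpha_l\beta_l\ne0$ and $0<m_l\le1$. Then $m_l=1$ and $\alpha_l\beta=\alpha\beta_l$ for some $l$.*

This is why the number of inputs does not matter. An identity between long convolutions is reduced to an identity between convolutions of two short arcs.

### 4.3 The Factorization Theorem

By A2, an admissible curve $\Gamma$ has finite length. Its unit tangent has a limit at each end, since a linear function with opposite signs at two limit points would violate A2. So $\Gamma$ has an arc-length parameterization $\gamma:[0,L]\to\mathbb R^n$ that is $C^1$ on $[0,L]$ and analytic on $(0,L)$.

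Let $b_j$ be $1$ or $-1$ if $j$ is an anchor that rises or falls along $\gamma$, respectively, and let $b_j=0$ otherwise. By A3,

$$b\cdot\gamma'>0\quad\text{on }(0,L). \tag{3}$$

Suppose that $t\cdot\gamma'(s)=0$ and $t\cdot\gamma''(s)<0$ at an interior point. This local maximizer continues to an analytic function $s(t)$. We call $h(t)=t\cdot\gamma(s(t))$ a *branch* of $\Gamma$. Differentiation gives

$$\nabla s=\frac{\gamma'(s)}{|t\cdot\gamma''(s)|},\qquad \nabla h=\gamma(s),\qquad \nabla^2h=\frac{\gamma'(s)\gamma'(s)^{\top}}{|t\cdot\gamma''(s)|}. \tag{4}$$

**Lemma 6.** *Let $\Gamma$ be an admissible curve.*

*(a) If another admissible curve shares an endpoint and a sub-arc with $\Gamma$, then one of the two contains the other.*

*(b) There is a $u$ with $u\cdot\gamma'(0)<0$ such that $u\cdot\gamma$ is maximized at $0$ and at some other point. If $\Gamma$ is not planar, $u$ can be chosen so that $L$ is not a maximizer.*

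*(c) For almost every $t$, the function $t\cdot\gamma$ has no degenerate critical point and has nonzero derivatives at $0$ and $L$.*

*(d) Two branches located at different points of $\Gamma$ cannot have proportional Hessians throughout an open set.*

*(e) Suppose that $\Gamma$ is planar and not level for $u$, and that both endpoints maximize $u\cdot\gamma$. Then every line parallel to $\gamma(L)-\gamma(0)$ meets $\Gamma$ at most twice.*

These facts lead to the central result.

**Theorem 7.** *If two finite convolutions of curved laws with the same anchors are equal up to translation, then their factors agree up to order and translation. Equivalently, the only relation is $D=0$.*

The proof uses Lemma 5 to find two factors that are proportional near an endpoint. It then subtracts one from the other and applies the same lemma to what is left.

### 4.4 Sampling Behavior

Consider models that satisfy the assumptions of Corollary 2(b). Represent each by the tuple of centered distributions of its $r$ contributions, and let $Q$ be the characteristic function of their sum. Let $\widehat\phi$ be the empirical characteristic function of $N$ independent observations of $x$. With $e_j$ the $j$th unit vector, define

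$$\Delta_N(Q)=\int_{[-1,1]^n}\Big|\widehat\phi(y)\prod_jQ(y_je_j)-Q(y)\prod_j\widehat\phi(y_je_j)\Big|\,dy.$$

Let $\mathcal K_1,\mathcal K_2,\dots$ be weakly compact sets of such tuples. Within each set, the number of inputs is fixed and the supports are uniformly bounded. The estimator takes the first set on which $\min\Delta_N\le N^{-1/3}$ and returns a minimizer. If there is no such set, it returns no inputs.

**Theorem 8.** *Suppose that the true model and the candidates satisfy the assumptions of Corollary 2(b), and that some $\mathcal K_i$ contains the true tuple. Then, almost surely, the estimated number of inputs equals $r$ for all large $N$, and the estimated distributions converge weakly to the true ones after relabeling.*

No upper bound on $r$ and no model for the errors is needed. If the errors have finite variances, subtracting the fitted signal variances from the sample variances estimates them consistently.

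## 5 Examples and Counterexamples

**Item-response curves.** Let output $j$ respond as $c_j/(1+e^{-\alpha_j\eta-\beta_j})$ with $\alpha_j>0$, and let every output be an anchor. After denominators are cleared, $u\cdot f'$ is a real exponential sum, so A2 holds.

Take two outputs with $c_1c_2\ne0$ and $(\alpha_1,\beta_1)\ne(\alpha_2,\beta_2)$. Put $\psi=\ln|f_2'/f_1'|$ and $\tau_j=\tanh((\alpha_j\eta+\beta_j)/2)$. Then $\psi'=\alpha_1\tau_1-\alpha_2\tau_2$, which has no zero if $\alpha_1=\alpha_2$. Otherwise $\psi''=(\alpha_1^2-\alpha_2^2)/2$ at each zero, so there is at most one. Thus A4 holds. If there is no such pair of outputs, the input is linear.

Normal ogives qualify as well. There $\psi$ is a polynomial of degree at most two, and A2 holds because one term of $u\cdot f'$ dominates in each tail.

**Polynomials.** Let $I$ be bounded, let the only anchor respond as $\eta$, and let the other responses be polynomials. Then A4 holds if one of them is quadratic or cubic. It also holds if two of their derivatives have coprime positive degrees, because $\eta$ is then a rational function of those derivatives.

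**Boundedness cannot be dropped.** Let $\eta_1,\dots,\eta_r$ be standard exponential with sum $G$. Then

$$\sum_k(\eta_k,\ln\eta_k)=(G,\ r\ln G)+\Big(0,\ \sum_k\ln(\eta_k/G)\Big).$$

The proportions $\eta_k/G$ are independent of $G$. So $r$ curved inputs are indistinguishable from one curved input plus an error.

**Interval support cannot be dropped.** Two fair binary inputs with loadings $(1,1)$ and $(2,-1)$ produce the points $(0,0),(1,1),(2,-1),(3,0)$. These lie on the graph of a cubic, so a single four-valued curved input gives the same distribution.

**Non-repetition cannot be dropped.** Take the responses $(\eta_1,\sin\eta_1)$ and $(\eta_2,2\sin\eta_2)$. Let one input be uniform on $[0,2\pi]$ and the other uniform on $[0,4\pi]$. A uniform variable on $[0,4\pi]$ is one on $[0,2\pi]$ plus $2\pi$ times a fair coin. Hence the outputs do not reveal which input has the longer range.

## 6 Conclusion

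For independent additive inputs that satisfy A1–A4, the number of outputs places no limit on the number of inputs that can be identified, once there are two outputs. Unknown errors and linear factors do not change this conclusion, and there are no exceptional input distributions with interval support.

The theorem compares models within this class. We do not know whether analyticity and anchoring are necessary, or whether the number of inputs, as opposed to their distributions, remains identified without A4. The proof also depends on the edge of the signal's support, about which a noisy sample may say little. Theorem 8 supplies neither a rate of convergence nor an efficient algorithm.

## Technical Appendix

### Tilting (Lemma 3)

*Proof.* (a) The first claim follows from $M_{T_w\mu}(t)=M_\mu(t+w)/M_\mu(w)$. If the curve is level, then $T_w\mu=\mu$.

Suppose it is not level. Then $T_w^N\mu$ is not a translate of $\mu$ for any $N\ge1$. Indeed, the two have the same compact support, so the translation would be zero and $e^{Nw\cdot x}$ would be constant on the curve. Thus $T_w$ permutes these classes without finite orbits, and it fixes no nonzero finite sum of them.

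(b) Let $v_1,\dots,v_d$ list the coordinate axes and the nonzero loadings of both models. No admissible curve lies in a line, so the vectors for which it is level form a subspace of codimension at least two. We can therefore choose $w_j\perp v_j$ for which none of the curves is level.

Put $P=\prod M_{\mu_k}/\prod M_{\widetilde\mu_l}$. Equating the two characteristic functions of $x$ gives $P(\mathrm iy)=\prod_jg_j(v_j\cdot y)$ near $y=0$, for some nonvanishing functions $g_j$. Write $w_S=\sum_{j\in S}w_j$. For small real $y$ and $\theta$,

$$\prod_{S\subseteq\{1,\dots,d\}}P\big(\mathrm i(y+\theta w_S)\big)^{(-1)^{|S|}}=1,$$

because $g_j$ cancels between $S$ and $S\cup\{j\}$ whenever $j\notin S$. After denominators are cleared, both sides are entire in $(y,\theta)$. We may therefore set $\mathrm iy=t$ and $\mathrm i\theta=1$. Dividing by the value at $t=0$ gives the required relation. □

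### Division of initial forms (Lemma 4)

*Proof.* Translate $\sigma$ and $\tau$ so that their faces lie in $u^\perp$. Let $S$ be the ring of measures supported in $\{u\cdot x\le0\}$, modulo those supported in $\{u\cdot x<0\}$. By (2), it is an integral domain. It contains $R_u[u^\perp]$, with $X^x=\delta_x$, and the class of a measure with a finite face in $u^\perp$ is its initial form.

For a vector $a$, define the *width* of a nonzero class as the maximum minus the minimum of $a\cdot x$ on its face. By (2), widths add under multiplication. Germs have width zero. So the width extends to the ring $S'$ obtained by inverting the nonzero germs, where it remains additive and nonnegative.

Let $G\cong\mathbb Z^\nu$ be the group generated by the exponents of the two initial forms. The Laurent polynomial ring $F_u[G]$ has unique factorization. Write

$$\operatorname{in}_u\sigma=CA,\qquad \operatorname{in}_u(\sigma*\tau)=CB,$$

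with $A$ and $B$ coprime. Then $B=A\tau$ in $S'$. We must show that $A$ is a monomial. Suppose not, and choose $a$ so that $A$ has width $W>0$.

We claim that the ideal $(A,B)$ contains a nonzero element of width at most $W/2$. This is clear if it is the unit ideal. Otherwise, coprimality implies that $F_u[G]/(A,B)$ has Krull dimension at most $\nu-2$. By the Hilbert polynomial bound, the monomials with exponents in $\{0,\dots,N\}^\nu$ span a space of dimension $O(N^{\nu-2})$ in this quotient.

The values of $a\cdot x$ on these exponents lie in an interval of length $O(N)$. Hence, for some $c>0$, at least $cN^{\nu-1}$ of the exponents have values in a single interval of length $W/2$. For large $N$, those monomials are linearly dependent in the quotient, which proves the claim.

But every nonzero element $UA+VB=A(U+V\tau)$ of the ideal has width at least $W$. This is a contradiction. □

### Positive binomials (Lemma 5)

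*Proof.* We first show that, for germs $\sigma_i$ and $\tau_j$,

$$\alpha\sum_i\sigma_i^2+\beta\sum_j\tau_j^2=0\quad\text{implies that all }\sigma_i\text{ and }\tau_j\text{ are zero.} \tag{5}$$

Choose representatives, taking those of $\alpha$ and $\beta$ positive. The left side is supported in $\{u\cdot x\le-\varepsilon\}$ for some $\varepsilon>0$. Fix $z\in\mathbb R^n$ and take Laplace transforms at $z+\lambda u$ with $\lambda>0$. Every term is nonnegative, and their sum is $O(e^{-\varepsilon\lambda})$. Also $M_\alpha(z+\lambda u)\ge c_ze^{-\varepsilon\lambda/2}$ for some $c_z>0$. Therefore

$$M_{\sigma_i}(z+\lambda u)=O(e^{-\varepsilon\lambda/4}).$$

A compactly supported signed measure on the line whose Laplace transform is $O(e^{c\lambda})$ as $\lambda\to+\infty$ is supported in $(-\infty,c]$. This is the theorem on bounded moments (Mikusiński 1959). Applying it to the projection of $e^{z\cdot x}\sigma_i$ under $x\mapsto u\cdot x$ gives

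$$\int_{u\cdot x>-\varepsilon/4}e^{z\cdot x}\,d\sigma_i=0.$$

Since $z$ is arbitrary, $\sigma_i$ vanishes near the origin. The same argument applies to $\tau_j$, and (5) follows.

Put $\kappa=\beta/\alpha$. By (5), $-1$ is not of the form $\sum\sigma_i^2+\kappa\sum\tau_j^2$ in $F_u$. By the Artin–Schreier theorem, $F_u$ therefore has an ordering with $\kappa>0$ (Bochnak, Coste and Roy 1998, chapter 1). Let $\mathbb K$ be the corresponding real closure. Its positive elements form a divisible group, so there is a homomorphism $\rho:(\mathbb R,+)\to(\mathbb K_{>0},\times)$ with $\rho(1)=1/\kappa$.

Choose a linear function $\ell$ with $\ell(\omega)=1$. Define an $F_u$-algebra homomorphism $\chi:F_u[\mathbb R^n]\to\mathbb K(\mathrm i)$ by

$$\chi(X^x)=\rho(\ell(x))\,e^{\mathrm i\pi\ell(x)}.$$

It annihilates $\alpha+\beta X^\omega$, and hence one of the binomials in the product. If $0<m_l<1$, then $\chi(\alpha_l+\beta_lX^{m_l\omega})$ has a nonzero imaginary part. So that binomial has $m_l=1$ and $\alpha_l=\beta_l/\kappa$. □

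### Geometry of admissible curves (Lemma 6)

*Proof.* (a) Orient both curves from the common endpoint $p$. Each anchor is constant or strictly monotone along each curve. Its direction can be read from any point of the common arc other than $p$, so the curves have the same $b$. By (3), both are analytic graphs over intervals of the variable $b\cdot(x-p)$ that start at zero. The identity theorem finishes the proof.

(b) Let $\Omega$ be the compact set consisting of $\gamma'(0)$ and the unit vectors along $\gamma(s)-\gamma(0)$ for $s>0$. By (3), $b\cdot x$ is positive on $\Omega$, except that it may vanish at $\gamma'(0)$. So $(b+\varepsilon\gamma'(0))\cdot x$ is positive on $\Omega$ for small $\varepsilon>0$.

The convex cone generated by $\Omega$ is thus closed and contains no line. It is the closed convex hull of its exposed rays (Rockafellar 1970, Corollary 18.7.1), each of which meets $\Omega$. Its dimension is at least two, so some exposed ray omits $\gamma'(0)$. If $\Gamma$ is not planar, some exposed ray omits both $\gamma'(0)$ and $\gamma(L)-\gamma(0)$. Choose $u$ to vanish on this ray and to be negative on the rest of the cone.

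(c) The vectors $\gamma'(s)$ and $\gamma''(s)$ are independent except at countably many $s$. The exceptional $t$ therefore lie in a smooth one-parameter family of subspaces of codimension two, or in countably many hyperplanes.

(d) Suppose the branches are located at $s_1(t)\ne s_2(t)$. By (4), their tangents are parallel throughout the open set, and by (3) they are equal. By (4) again, both $s_1$ and $s_2$ increase when $t$ moves a short distance along this tangent. Matching their values violates A4.

(e) Such a line lies in a level set of $u$. The function $u\cdot\gamma$ is piecewise strictly monotone and is maximal at both ends. If it takes some value three times, it has two strict interior local minima. For almost every $t$ near $-u$, these give two branches by (c). Their tangents lie in the plane of $\Gamma$ and are perpendicular to $t$, so they stay parallel as $t$ varies. This contradicts (d). □

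### Unique factorization (Theorem 7)

*Proof.* Suppose that $D\ne0$ is a relation. Choose a curve $\Gamma$ that occurs in it, taking a non-planar one if possible. Choose $u$ by Lemma 6(b).

By Lemma 3(a), $(1-T_u)D$ is a relation in which $\Gamma$ still occurs, no new curve occurs, and no curve is level for $u$. After absorbing a translation, we have an equality between two convolutions of curved laws $\mu_k$ with supports $\Gamma_k$. No factor on one side is a translate of a factor on the other. Let $\mu_1$ be a factor on $\Gamma$. By A2, every nonzero measure on one of these curves has a finite $u$-face.

*Step 1: finitely many divisibility identities.* Let $\mu_k$ and $\mu_l$ be on opposite sides. Call $\mu_l*\delta_z-c\mu_k$ a *difference* of $\mu_l$ from $\mu_k$ if

- $\Gamma_l+z$ and $\Gamma_k$ share an endpoint,
- one of these curves contains the other, and
- the measure vanishes near that endpoint.

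There are finitely many differences. Each lies on a single admissible curve. Each is nonzero, because $\mu_l$ and $\mu_k$ are probability measures that are not translates of one another.

Fix $k$. For each $l$ on the opposite side, let $\sigma_l$ be either $\mu_l$ or a difference of $\mu_l$ from $\mu_k$. Modulo $\mu_k$, each $\sigma_l$ is a translate of $\mu_l$, so $\mu_k$ divides the convolution of the $\sigma_l$. By Lemma 4,

$$\operatorname{in}_u\mu_k\cdot C=g\prod_l\operatorname{in}_u\sigma_l \tag{6}$$

for some nonzero $g\in R_u$ and $C\in R_u[\mathbb R^n]$. The exponents of $C$ share one value of $u\cdot x$. Fix an identity (6) for each of the finitely many choices of $k$ and $(\sigma_l)$.

*Step 2: perturbing the direction.* Choose representatives for all the coefficients in these identities. For laws and differences, use their restrictions to short, disjoint, closed arcs around the points of their faces. Call these restrictions *pieces*. We arrange that a piece contains an endpoint of its curve only if that endpoint is its face point.

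Choose a vector $a$ such that $a\cdot x$ separates the exponents of each polynomial in (6). We also require $\gamma(0)$ to minimize $a\cdot x$ on the face of $\mu_1$. A small generic perturbation of the vector $b$ of $\Gamma$ will do. We call $a\cdot x$ the *label* of the piece at $x$.

Lift each polynomial $\sum\alpha_xX^x$ to the measure

$$\sum_x(\alpha_x*\delta_x)\otimes\delta_{a\cdot x}\quad\text{on }\mathbb R^n\times\mathbb R.$$

Labels add under convolution. So the convolutions of the lifts on the two sides of (6) differ only on a compact set strictly below their common $(u,0)$-face. They consequently agree near their $(t,\xi)$-faces whenever $(t,\xi)$ is close enough to $(u,0)$.

Support functions are differentiable almost everywhere. Hence, for almost every $t$, each representative has a one-point $t$-face, and each lift has a finite $(t,\xi)$-face. Writing $\Phi$ for the initial form of the lift in direction $(t,\xi)$, we obtain

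$$\Phi(\mu_k)\,\Phi(C)=\Phi(g)\prod_l\Phi(\sigma_l), \tag{7}$$

where $\Phi(g)$ is a monomial.

*Step 3: choosing $t$ and $\xi$.* Take $t$ near $u$ and outside the null sets of Step 2 and Lemma 6(c). Consider the point that maximizes $t\cdot x$ on the support of piece $i$.

- If it is a limit of that support from both sides along the curve, call the piece *moving*. The point is then a non-degenerate local maximizer on the curve. Let $h_i$ be its branch.
- Otherwise, call the piece *fixed*. Let $h_i$ be the linear function whose gradient is that point.

In both cases, $h_i(t)$ is the maximum and $\nabla h_i(t)$ is the maximizer. For $t$ near $u$, the maximizer is near the face point. A piece of a law $\mu_l$ can therefore be fixed only at an endpoint of $\Gamma_l$. The piece of $\mu_1$ at $\gamma(0)$, which we number $0$, is fixed because $u\cdot\gamma'(0)<0$.

A compact subset of the line has only countably many points that are not two-sided limits of it. All branches are covered by countably many analytic functions on balls. So we may discard a further null set of $t$ and assume the following: *any equation $h_j-h_i=m(h_{j'}-h_{i'})$ that holds at $t$, with $m$ a ratio of label differences, holds throughout a neighborhood of $t$.*

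Let $x_i$ denote the face point of piece $i$. Set

$$\xi=-\max_i\frac{h_i(t)-h_0(t)}{a\cdot(x_i-x_0)},$$

where $i$ ranges over the other pieces of $\mu_1$. This tends to zero as $t\to u$, so we can fix $t$ for which every identity (7) holds. Let piece $*$ attain the maximum, and put

$$H=h_*-h_0,\qquad \omega=\big(\nabla H(t),\ a\cdot(x_*-x_0)\big).$$

*Step 4: the possible ties.* For a law or difference $\sigma$, the terms of $\Phi(\sigma)$ come from the pieces that maximize $h_i(t)+\xi\,a\cdot x_i$. Call such pieces *tied* if there is more than one. By construction, pieces $0$ and $*$ of $\mu_1$ are tied.

Suppose that pieces $i$ and $j$ of $\sigma$ are tied, and that $j$ has the larger label. By Step 3,

$$h_j-h_i=mH\quad\text{near }t,\qquad m=\frac{a\cdot(x_j-x_i)}{a\cdot(x_*-x_0)}>0. \tag{8}$$

Taking gradients shows that the two exponents in $\Phi(\sigma)$ differ by $m\omega$. There are two cases.

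*Case 1: piece $*$ is moving.* Then $\nabla^2h_j=\nabla^2h_i+m\nabla^2H$. All three Hessians are positive semi-definite of rank at most one, and $\nabla^2H\ne0$. So $j$ is moving, and all three Hessians are multiples of $\nabla^2H$. By Lemma 6(d), $i$ is fixed. Three pieces cannot be tied, because the one with the middle label would be both moving and fixed.

*Case 2: piece $*$ is fixed.* Then $\gamma(L)$ is in the $u$-face of $\mu_1$. By our choices of $u$ and $\Gamma$, all the curves are planar. Since $H$ is linear, $\nabla^2h_j=\nabla^2h_i$. By Lemma 6(d), both pieces are fixed. If $\sigma$ is a law, they are at the two endpoints of its curve.

In either case, $\Phi(\mu_l)$ is a monomial or a binomial for every law $\mu_l$. Choose a law $\mu_k$ whose binomial has the largest $m$, and rescale $H$ and $\omega$ so that this $m$ is one. Let $p$ and $q$ be the maximizers on its tied pieces, in increasing order of label. Then $p$ is an endpoint of $\Gamma_k$. Up to a monomial,

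$$\Phi(\mu_k)=\mu_{k,p}+\mu_{k,q}X^\omega,$$

and both germs are positive.

*Step 5: matching binomials have a difference.* Let $\mu_l$ be on the side opposite to $\mu_k$. Say that it *matches* if $\Phi(\mu_l)$ is a binomial with $m=1$ and the same ratio of coefficients as $\Phi(\mu_k)$. Suppose it does, and translate it so that its two maximizers are also $p$ and $q$. Then $p$ is an endpoint of both curves, and

$$\mu_{k,p}*\mu_{l,q}=\mu_{l,p}*\mu_{k,q}\quad\text{near the origin.} \tag{9}$$

We claim that the curves share a sub-arc. In Case 1, (8) shows that their branches at $q$ coincide. The gradients of these branches trace a common arc around $q$.

In Case 2, both curves run from $p$ to $q$, so they have the same $b$. Move their short end arcs to the origin and parameterize them by the depth $d=-t\cdot x\ge0$, which Lemma 6(c) permits. Write $A_k(d),A_l(d)$ for the arcs at $p$ and $B_k(d),B_l(d)$ for those at $q$. As $d$ increases, $b\cdot A$ strictly increases and $b\cdot B$ strictly decreases.

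The measures in (9) are positive, so the support of each side is the sum of its two arcs. For small $d$, it follows that

$$A_k(d)=A_l(d')+B_k(d-d')\quad\text{for some }d'\in[0,d].$$

Hence $b\cdot A_k(d)\le b\cdot A_l(d)$, with equality only if $d'=d$. The reverse inequality holds by symmetry. Thus $d'=d$ and $A_k(d)=A_l(d)$, which proves the claim.

By Lemma 6(a), one curve contains the other. They coincide near $p$ and near $q$, and in Case 2 they are equal.

Next, addition is injective on the product of short arcs at $p$ and $q$. In Case 1, the tangent at $q$ is perpendicular to $t$ and the tangent at $p$ is not, so short chords of the two arcs are never parallel. In Case 2, $b\cdot(A(d')+B(d-d'))$ is strictly increasing in $d'$ at each total depth $d$.

Equation (9) therefore gives $\mu_k\otimes\mu_l=\mu_l\otimes\mu_k$ near $(p,q)$. Integrating over a neighborhood of $q$ shows that $\mu_l=c\mu_k$ near $p$ for some constant $c$. Thus $\sigma_l=\mu_l-c\mu_k$ is one of the differences of Step 1, and $p\notin\operatorname{supp}\sigma_l$.

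*Step 6: the difference does not match.* In Case 1, suppose that $\sigma_l$ has tied pieces $i$ and $j$. By Step 4, $h_j$ is a branch of the larger curve whose Hessian is proportional to that of the branch at $q$. By Lemma 6(d), it is the branch at $q$. Equation (8) becomes

$$h_j(t')-h_i(t')=m\big(h_j(t')-t'\cdot p\big)\quad\text{for }t'\text{ near }t.$$

Since $h_i$ is linear and $h_j$ is not, $m=1$ and $\nabla h_i=p$. This contradicts $p\notin\operatorname{supp}\sigma_l$. So $\Phi(\sigma_l)$ is a monomial.

In Case 2, the maximizers on the tied pieces of $\sigma_l$ lie on a line parallel to $q-p$. The curve $\Gamma_k$ is planar and has both endpoints in its $u$-face, so Lemma 6(e) allows at most two such points. If there are two, they differ by $m(q-p)$. Since neither is $p$, (3) gives $m<1$.

Finally, use these differences for the matching laws, and take $\sigma_l=\mu_l$ for the other laws on that side. Up to a monomial, every factor on the right of (7) is now $1$, a binomial with $m<1$, or a binomial with $m=1$ whose ratio of coefficients differs from that of $\Phi(\mu_k)$. This contradicts Lemma 5, applied in $\mathbb R^{n+1}$. □

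### Identification (Theorem 1 and Corollary 2)

*Proof of Theorem 1.* By Lemma 3(b) and Theorem 7, $(1-T_{w_1})\cdots(1-T_{w_d})D=0$. By Lemma 3(a), $D=0$, so the curved laws match.

The characteristic function of their convolution is analytic, and hence nonzero on a dense set. Dividing by it and using continuity identifies the remainder up to translation. □

*Proof of Corollary 2.* We use two classical facts from Kagan, Linnik and Rao (1973).

- If the functions $\psi_j$ are continuous, the nonzero vectors $v_j$ are pairwise non-proportional, and $\sum_j\psi_j(v_j\cdot y)$ is a polynomial near $0$, then each $\psi_j$ is a polynomial near $0$.
- A characteristic function that equals the exponential of a polynomial near $0$ is that of a normal or constant variable (Marcinkiewicz's theorem).

By Theorem 1, the remainders agree up to translation. For each axis and each loading direction, let $\psi_j$ be the logarithm of the ratio of the two models' characteristic functions for that direction. The first fact makes each $\psi_j$ a polynomial. By the second, a loading direction present in only one model would carry a normal or constant input. This proves (a).

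Under (b), the two characteristic functions for a loading direction are entire and of exponential type. Their ratio $e^{\psi_j}$ therefore has order at most one, so $\psi_j$ is linear and the distributions agree up to translation. Dividing by them as above identifies the errors. □

### Consistency (Theorem 8)

*Proof.* Define $\Delta$ like $\Delta_N$, with the true characteristic function $\phi$ of $x$ in place of $\widehat\phi$. Both are continuous under weak convergence of tuples. Independence of the errors gives $\Delta(Q_0)=0$ for the true signal $Q_0$.

Conversely, suppose that $\Delta(Q)=0$. Dividing the two identities near the origin and continuing analytically gives

$$Q_0(y)\prod_jQ(y_je_j)=Q(y)\prod_jQ_0(y_je_j)\qquad\text{for all }y.$$

This equates two models of the form (1), in which the errors of each are distributed as the marginals of the other's signal. By Corollary 2(b), the centered tuples agree up to order.

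Characteristic functions are bounded by one. So, uniformly in $Q$,

$$|\Delta_N(Q)-\Delta(Q)|\le W_N=\int_{[-1,1]^n}\Big(|\widehat\phi-\phi|(y)+\sum_j|\widehat\phi-\phi|(y_je_j)\Big)\,dy.$$

The values of $\widehat\phi$ are averages of bounded independent variables, so $\mathbb EW_N^8=O(N^{-4})$. Markov's inequality and the Borel–Cantelli lemma give $W_N\le N^{-1/3}$ for all large $N$, almost surely.

Let $\mathcal K_i$ be the first set that contains the true tuple in some order. On each earlier set, $\Delta$ has a positive minimum, so that set is eventually rejected. The set $\mathcal K_i$ is eventually accepted, and its tuples have $r$ entries. Every limit point of the fitted tuples has $\Delta=0$ and is therefore the true tuple up to order. □
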